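\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sech}{sech}

\title{Stochastic Intervention: Root-$n$ Inference on the Optimal Value\\ with Any Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the value of the best entropy-penalized stochastic intervention in a $2^K$ factorial experiment can be estimated from $n$ units at the rate $n^{-1/2}$, uniformly in $K$. Outcomes need only be bounded: there is no outcome model, no sparsity, and no uniqueness of the optimum. The design is non-adaptive and gives every unit a uniformly distributed treatment. The rate is optimal, and it holds even when $K$ is so large that no design can find a good intervention. The proof shows that randomly aliasing the factors into $p$ groups changes the optimal value by only $O(p^{-1/2})$.
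\end{abstract}

\section{Problem set-up}

We use the model of Chaudhuri \cite{Cha26}, with the two levels of each factor coded as $\pm1$. An experiment has $n$ units and $K$ factors. Unit $i$ receives a combination $T_i\in\cT=\{-1,1\}^K$, and we observe $Y_i=Y_i(T_i)$. There are two assumptions.
\begin{itemize}
\item \textit{Bounded outcomes.} The vectors $(Y_i(t))_{t\in\cT}$ are i.i.d.\ with entries in $[0,1]$. Their means $c_t=\E[Y_i(t)]$ are arbitrary.
\item \textit{Randomization.} The vector $(T_1,\dots,T_n)$ is independent of the potential outcomes, and $\PP(T_i=t)=2^{-K}$ for all $i,t$. We call this a \textit{uniform design}. The assignments of different units may be dependent.
\end{itemize}
In lower bounds we also consider \textit{adaptive designs}, where $T_i$ is any function of the earlier observations and of external randomness.

For $\theta\in[0,1]^K$, let $\PP_\theta$ set factor $k$ to $+1$ with probability $\theta_k$, independently over $k$, and let $H(\theta)$ be its entropy. The objective of \cite{Cha26} is
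\[
Q(\theta)=\sum_{t\in\cT}c_t\,\PP_\theta(T=t)+\lambda H(\theta).
\]
Our target is its value at a maximizer $\theta^*$. We subtract a known constant and write
\[
V(c)=Q(\theta^*)-\lambda K\log2\in[0,1].
\]
We take $0<\lambda\le1$. A larger $\lambda$ reduces to $\lambda=1$ on dividing the outcomes by $\lambda$.

Chaudhuri estimates a well-separated $\theta^*$ consistently when $K2^K=o(n)$. That article also proposes a split-sample estimator of $Q(\theta^*)$ and raises the case $2^K\gg n$. We determine the minimax rate for $Q(\theta^*)$ with no upper limit on $K$. Below, $C$ and $\kappa$ denote positive absolute constants.
\begin{itemize}
\item \textbf{The number of factors does not matter.} For every $K$, a uniform design gives root mean squared error at most $e^{C/\lambda}n^{-1/2}$, and finite-sample confidence intervals of this order of length (Theorem~\ref{thm:main}).
\item \textbf{The rate is optimal.} If $K\ge1/\lambda$, every design, adaptive or not, has worst-case error at least $\kappa\min\{1,e^{\kappa/\lambda}n^{-1/2}\}$ (Theorem~\ref{thm:lower}).
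\item \textbf{The usual approaches fail.} When $K$ is large compared with $n$, independent uniform assignment admits no consistent estimator of $V(c)$, and no design can find a $\hat\theta$ with $Q(\hat\theta)$ close to $Q(\theta^*)$ (Theorem~\ref{thm:curse}).
\end{itemize}

Existing inference on optimal values usually passes through an estimate of the optimizer. This is the case for treatment rules in \cite{LL16}, and for stochastic interventions in \cite{JCH26}, which assumes a correct outcome model and a unique maximizer. Kong, Valiant and Brunskill \cite{KVB20} and Lee et al.\ \cite{LKP23} showed that the value can be cheaper than the optimizer. They assume a linear model in $d$ dimensions, and their sample sizes grow as $\sqrt d$.

Dimension-free estimates of other optima are known in property testing. Jain, Koehler and Mossel \cite{JKM18} treat the mean-field free energy, which has the form of $V/\lambda$. They consider dense polynomials of bounded degree and read the coefficients on $\widetilde O(\varepsilon^{-8})$ sampled variables to get normalized error $\varepsilon$. De, Mossel and Neeman \cite{DMN21} estimate the best correlation with a smooth low-dimensional function in Gaussian space, and we borrow their idea of using gradients without learning them. To our knowledge, no earlier result estimates $V(c)$ for arbitrary $c$ with a sample size free of $K$, at any rate.

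\subsection{Notation and standard facts}

We write $|v|$ and $|v|_4$ for the $\ell_2$ and $\ell_4$ norms, $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. The relation $x\lesssim y$ means $x\le e^{C/\lambda}y$; it never hides a dimension. In any dimension, $B_1$ is the unit ball and $B$ is the ball of radius $R=100/\sqrt\lambda$.

For a bounded set $\cA$, put $\rad(\cA)=\sup_{v\in\cA}|v|$ and $w(\cA)=\E\sup_{v\in\cA}|v\cdot\gamma|$, where $\gamma$ is standard Gaussian. A random vector $\zeta$ is \textit{sub-Gaussian} if $\E\exp\{(v\cdot\zeta)^2/C\}\le2$ for all $v\in B_1$. We use three facts from \cite[Chapters 7 and 8]{Ver18}.
\begin{itemize}
\item[(W1)] We have $\rad(\cA)\le Cw(\cA)$, and $w(GB_1)\le\|G\|_F$ for a matrix $G$. The function $w$ is subadditive over unions and Cartesian products. If $\Psi$ is $M$-Lipschitz on $\cA$, then $w(\Psi(\cA))\le\rad(\Psi(\cA))+2Mw(\cA)$, by the Sudakov--Fernique inequality.
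\item[(W2)] (Majorizing measure theorem.) For finite $\cU$ there are maps $\pi_s:\cU\to\cU$, $s\ge0$, such that $\pi_0$ is constant, $\pi_s$ takes at most $2^{2^s}$ values, $\pi_s$ is eventually the identity, and
$\sup_u\sum_{s\ge1}2^{s/2}|\pi_su-\pi_{s-1}u|\le Cw(\cU)$.
\item[(W3)] (Talagrand's comparison inequality combined with Chevet's inequality.) If a matrix $X$ has independent, centered, sub-Gaussian columns, then
\[
\E\sup_{v\in\cA,\,y\in\cW}|v^\top Xy|\le C\{w(\cA)\rad(\cW)+\rad(\cA)w(\cW)\}.
\]
\end{itemize}

\subsection{The objective function}

We identify a function $f$ on $\{-1,1\}^d$ with its multilinear polynomial $f(m)=\sum_Sf_Sm^S$, where $m^S=\prod_{k\in S}m_k$. For $x$ uniform on the cube, $\|f\|_2^2=\sum_Sf_S^2$ and
\[
f(m)=\E[f(x)L_m(x)],\qquad L_m(x)=\prod_k(1+m_kx_k),\qquad m\in\R^d.
\]
Call $f$ a \textit{surface} if its values on the cube lie in $[0,1]$. Thus $c$ is a surface. In terms of $m=2\theta-1$,
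\[
V(f)=\max_{m\in[-1,1]^d}\{f(m)-\lambda I(m)\},\qquad I(m)=d\log2-H(\theta)\ge|m|^2/2 .
\]
We mostly write $m=\tanh h$ and use
\[
F(h)=f(\tanh h)-\lambda J(h),\qquad J(h)=I(\tanh h)=\tfrac12|h|^2+\sum_kr(h_k).
\]
Here $r(s)=s\tanh s-\log\cosh s-s^2/2$ is even, $r'(s)=-s\tanh^2s$, and $|r''(s)|\le3\min\{1,|s|\}$.

Part (b) of the next lemma says that every surface has low gradient complexity on $B$, in the sense of \cite{CD16,Eld18}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For $m\in2B$ and $v\in B_1$, the maps $m\mapsto L_m$ and $(m,v)\mapsto\partial_vL_m$ into $L^4$ are bounded and Lipschitz, with constants $\lesssim1$.
\item[(b)] For every multilinear $f$ there is a matrix $G$ with $\|G\|_F\le\|f\|_2$ and $\nabla f(m)=G\,\Gamma(m)$, where $\Gamma$ is bounded and Lipschitz on $B$ with constants $\lesssim1$. In particular,
\begin{equation}\label{eq:weak}
w(\nabla f(B))\lesssim\|f\|_2,\qquad |f(m')-f(m)|\lesssim|G^\top(m'-m)|\quad(m,m'\in B).
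\end{equation}
\item[(c)] For a surface $f$, every maximizer has the form $m^*=\tanh h^*$, with $\lambda h^*=\nabla f(m^*)$ and $|m^*|^2\le2/\lambda$. If $|h-h^*|\le1$, then $V(f)-F(h)\lesssim|h-h^*|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For complex $s$ we have $\E|1+sx_k|^4=(1+|s|^2)^2+4(\operatorname{Re}s)^2\le e^{6|s|^2}$. So $\|L_m\|_4\le e^{3|m|^2/2}$ on $\mathbb C^d$. By Cauchy's formula, the first and second derivatives in unit directions have $L^4$ norm at most $e^{3(|m|+2)^2/2}$.

(b) Put $G_{k,S}=2^{-|S|/2}f_{S\cup\{k\}}1\{k\notin S\}$ and $\Gamma(m)_S=2^{|S|/2}m^S$. Then $\|G\|_F^2=\sum_S|S|2^{1-|S|}f_S^2\le\|f\|_2^2$. The vector $\Gamma(m)$ lists the coefficients of $L_{\sqrt2m}$, so (a) applies to it. Now \eqref{eq:weak} follows from (W1) and the mean value theorem.

(c) The derivative $\partial_kI=\tanh^{-1}m_k$ is infinite at $\pm1$, so maximizers are interior and stationary. Since $V(f)\ge0$, we have $I(m^*)\le1/\lambda$. Finally,
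\[
\nabla F(h)=\sech^2h\odot\{\nabla f(\tanh h)-\lambda h\},
\]
and by (b) this has norm $\lesssim|h-h^*|$ when $|h-h^*|\le1$. Integrate from $h^*$ to $h$.
\end{proof}

\section{Random aliasing}

A \textit{random aliasing} of $d$ factors into $p$ groups gives each factor $k$ a uniform group label and a uniform sign $\sigma_k$, all independently. Let $\Pi$ be the $p\times d$ matrix with entries $\Pi_{\ell k}=\sigma_k1\{k\text{ is in group }\ell\}$. A choice of group levels $z\in\{-1,1\}^p$ sets the factors to $\Pi^\top z$. We write $f^\Pi$ for the multilinear polynomial with
\[
f^\Pi(z)=f(\Pi^\top z),\qquad z\in\{-1,1\}^p,
\]
and $F^\Pi$ for its objective. If $f$ is a surface, so is $f^\Pi$.

Grouping factors goes back to Watson \cite{Wat61}, and $\Pi$ is the CountSketch matrix of \cite{CCF02}. It is used for black-box optimization in \cite{NMP19}, and in nested form in \cite{PNP22}. These uses in experiments assume that only a few factors or directions are active. We make no such assumption.

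\subsection{Aliasing in triples}

A \textit{triple aliasing} is defined in the same way, except that $d=3p$ and the groups are a uniformly random partition into $p$ labelled triples. Then $\Pi$ has operator norm $\sqrt3$.

Triple aliasings suffice for the analysis. Given $d$ and $p$, add inert factors until there are $3^jp$, and compose $j$ independent triple aliasings. The original factors receive independent signs, and labels drawn without replacement from an urn with $3^j$ copies of each label. As $j\to\infty$, this law converges, on a fixed finite set, to that of a random aliasing. Inert factors do not change $V$, and their coordinates in $m^*$ and in $\nabla f$ are zero. So it is enough to prove the results below for such compositions, uniformly in $j$.

Write $k\sim k'$ if $k\neq k'$ lie in the same triple. This has probability $2/(3p-1)\le1/p$. The matrix $N=\Pi^\top\Pi-\mathrm{Id}$ has entries $\sigma_k\sigma_{k'}1\{k\sim k'\}$. Averaging over the signs gives, for fixed $v$ and fixed matrices $A,A'$,
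\begin{equation}\label{eq:sketch}
\E|\Pi v|^2=|v|^2,\qquad \E\|A^\top NA'\|_F^2\le\frac2p\|A\|_F^2\|A'\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:triple}
Let $\Pi$ be a triple aliasing and $f$ a multilinear polynomial. Put $D(u)=f^\Pi(u)-f(\Pi^\top u)$ for $u\in\R^p$.
\begin{itemize}
\item[(a)] $\E\sup_B(|D|^2+|\nabla D|^2)\lesssim\|f\|_2^2/p$.
\item[(b)] For fixed $v$ with $|v|\le R/3$, we have $\E|f(\Pi^\top\Pi v)-f(v)|^2\lesssim\|f\|_2^2/p$.
\item[(c)] If $f$ is a surface, there is a random variable $Z$ with $\E Z^2\lesssim1/p$ such that every $h\in\cH:=\lambda^{-1}\nabla f(B)$ satisfies
\[
|\tanh(\Pi h)-\Pi\tanh h|\le Z,\qquad|J(\Pi h)-J(h)|\le Z.
\]
If also $|\tanh h|\le R/3$, then $|F^\Pi(\Pi h)-F(h)|\le Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a polynomial $P(u)=\sum_\nu P_\nu u^\nu$ with $\nu\in\{0,1,2,3\}^p$, put $\|P\|_*^2=\sum_\nu2^{-\sum_\ell\nu_\ell}P_\nu^2$. By Cauchy--Schwarz, for $u\in\mathbb C^p$,
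\[
|P(u)|^2\le\|P\|_*^2\prod_\ell(1+2|u_\ell|^2)^3\le\|P\|_*^2\,e^{6|u|^2}.
\]
With Cauchy's formula this gives $\sup_B(|P|+|\nabla P|)\lesssim\|P\|_*$. It remains to bound $\E\|D\|_*^2$.

Let $\nu(S)_\ell$ count the elements of $S$ in triple $\ell$. Let $\bar\nu(S)$ be $\nu(S)$ modulo $2$, and let $\operatorname{odd}(S)$ be the number of its nonzero entries. Then
\[
D(u)=\sum_Sf_S\,\sigma^S\big(u^{\bar\nu(S)}-u^{\nu(S)}\big).
\]
The variables $\sigma^S$ are orthonormal and independent of the partition. Hence
\begin{equation}\label{eq:D}
\E\|D\|_*^2\le2\sum_Sf_S^2\;\E\big[2^{-\operatorname{odd}(S)}1\{k\sim k'\text{ for some }k,k'\in S\}\big].
\end{equation}

We claim that $\E2^{-\operatorname{odd}(S)}\le(4s+2)e^{-s/8}$ when $|S|=s$, for any number of triples. For $s\ge1$, fix the partition and let $S$ contain each factor independently with probability $\rho=s/(3p)$. A triple is odd with probability $\rho(3-6\rho+4\rho^2)\ge3\rho/4$. So the expectation under this law is at most $(1-3\rho/8)^p\le e^{-s/8}$. The size of $S$ has mode $s$ and is at most $2s$ with probability at least $1/2$. It therefore equals $s$ with probability at least $1/(4s+2)$, and conditioning on this event proves the claim.

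In \eqref{eq:D}, take a union bound over pairs in $S$ and condition on the triple containing the pair. The other triples are uniformly random and contain $s-2$ or $s-3$ elements of $S$. The inner expectation is thus at most $\binom s2p^{-1}\cdot4s\,e^{-(s-3)/8}\le C/p$.

(b) Both $v$ and $\Pi^\top\Pi v=v+Nv$ lie in $B$. Apply \eqref{eq:weak} and then \eqref{eq:sketch}.

(c) Let $b_k$ be the norm of row $k$ of $G$, so that $|b|\le1$. Put $\tilde G=[G,\operatorname{diag}(b)]$ and
\[
Z_0=\sup_B|D|+\|G^\top N\tilde G\|_F+\Big(\sum_{k\sim k'}b_k^2b_{k'}^2\Big)^{1/2}.
\]
By (a) and \eqref{eq:sketch}, $\E Z_0^2\lesssim1/p$. Let $h\in\cH$ and $m=\tanh h$. Then $h=Gy$ with $|y|\lesssim1$, so $|h_k|\lesssim b_k$. Since $|m_k-h_k|\le h_k^2$, we also have $m=\tilde G\tilde y$ with $|\tilde y|\lesssim1$.

Any smooth $\psi$ with $\psi(0)=0$ satisfies
\[
\Big|\psi\Big(\sum_{i=1}^3s_i\Big)-\sum_{i=1}^3\psi(s_i)\Big|\le\sum_{i<i'}|s_is_{i'}|\cdot\sup_{|s|\le|s_1|+|s_2|+|s_3|}|\psi''(s)|.
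\]
Apply this to the numbers $\sigma_kh_k$ in each triple. With $\psi=\tanh$, it gives $|\tanh(\Pi h)-\Pi m|\lesssim Z_0$. With $\psi=r$, the bound $|r''(s)|\le3|s|$ and Cauchy--Schwarz over the triples give
\[
|J(\Pi h)-J(h)|\le\tfrac12|h^\top Nh|+C|h|\Big(\sum_{k\sim k'}h_k^2h_{k'}^2\Big)^{1/2}\lesssim Z_0 .
\]
Now let $|m|\le R/3$. The vectors $\Pi m$ and $m+Nm$ lie in $B$. So does $\tanh(\Pi h)$, because $|\tanh|$ is subadditive. Write
\[
f^\Pi(\tanh(\Pi h))-f(m)=\{f^\Pi(\tanh(\Pi h))-f^\Pi(\Pi m)\}+D(\Pi m)+\{f(m+Nm)-f(m)\}.
\]
By \eqref{eq:weak}, each term is $\lesssim Z_0$ in absolute value. Take $Z=e^{C/\lambda}Z_0$.
\end{proof}

\subsection{Aliasing preserves the optimal value}

\begin{theorem}\label{thm:alias}
Let $f$ be a surface on any number of factors, and let $\Pi$ be a random aliasing into $p$ groups. Then
\[
\E|V(f^\Pi)-V(f)|\le e^{C/\lambda}p^{-1/2}.
\]
\end{theorem}

\begin{proof}
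Since $\sum_{i\ge0}(3^ip)^{-1/2}\le3p^{-1/2}$, it suffices to treat one triple aliasing. Enlarge $Z$ in Lemma~\ref{lem:triple}(c) so that also $Z\ge\lambda^{-1}\sup_B|\nabla D|$. We show that $|V(f^\Pi)-V(f)|\lesssim Z$. Both values lie in $[0,1]$, so we may assume $Z\le e^{-C/\lambda}$ with $C$ large.

The maximizer $h^*$ of $F$ lies in $\cH$, and $|\tanh h^*|\le R/3$. Hence $V(f^\Pi)\ge F^\Pi(\Pi h^*)\ge V(f)-Z$.

For the converse, let $h'$ maximize $F^\Pi$. Put $m'=\tanh h'$ and
\[
h=\lambda^{-1}\nabla f(\Pi^\top m')\in\cH .
\]
Stationarity gives $\lambda h'=\nabla f^\Pi(m')=\lambda\Pi h+\nabla D(m')$, so $|h'-\Pi h|\le Z$. Lemma~\ref{lem:basic}(c), applied to $f^\Pi$, now gives $F^\Pi(\Pi h)\ge V(f^\Pi)-Z\ge-1$. It follows that $J(\Pi h)\le2/\lambda$, and then that $J(h)\le3/\lambda$. In particular $|\tanh h|\le R/3$, and therefore
\[
V(f)\ge F(h)\ge F^\Pi(\Pi h)-Z\ge V(f^\Pi)-2Z.\qedhere
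\]
\end{proof}

\subsection{Following the optimizer}

For a surface $f$, define the vector-valued multilinear polynomial $a(y)=\nabla f(y/2)$. Let $y$ be a point of the cube, and obtain $x$ by flipping its coordinates independently with probability $1/4$. Then
\begin{equation}\label{eq:a}
a(y)=\tfrac43\,\E\big[f(x)(x-y/2)\big],\qquad|a(y)|\le1 .
\end{equation}
The identity follows from multilinearity. The bound follows from Bessel's inequality, which gives $\frac34|a(y)|^2\le\operatorname{Var}f(x)\le\frac14$. We alias $a$ in its argument only, so $a^\Sigma$ takes values in the same space as $h^*$.

The next lemma says that the image of $m^*$ is nearly stationary for the aliased problem, and that $h^*$ can be recovered from this image.

\begin{lemma}\label{lem:follow}
Fix a surface $f$ and a maximizer $m^*=\tanh h^*$. Let $\Sigma$ be a random aliasing into $q$ groups. With probability at least $0.98$, we have $|\Sigma m^*|\le R/6$ and
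\[
\big|\tanh\big(\lambda^{-1}\nabla f^\Sigma(\Sigma m^*)\big)-\Sigma m^*\big|+\big|a^\Sigma(2\Sigma m^*)-\lambda h^*\big|\lesssim q^{-1/2}.
\]
\end{lemma}

\begin{proof}
Take $\Sigma=\Pi_j\cdots\Pi_1$, where $\Pi_i$ is a triple aliasing into $q_i=3^{j-i}q$ groups. Let $f_i$ and $a_i$ be the functions after $i$ steps. Put $m_i=\Pi_i\cdots\Pi_1m^*$, $h_i=\lambda^{-1}\nabla f_i(m_i)$, and
\[
e_i=\tanh h_i-\Pi_i\tanh h_{i-1},\qquad e_i'=a_i(2m_i)-a_{i-1}(2m_{i-1}).
\]
Since $h_0=h^*$ and $a(2m^*)=\lambda h^*$, the two errors in the lemma are $\sum_i\Pi_j\cdots\Pi_{i+1}e_i$ and $\sum_ie_i'$.

By \eqref{eq:sketch}, $|m_i|^2$ is a martingale. Since $R/6\ge10|m^*|$, Doob's inequality shows that all the events $E_i=\{|m_i|\le R/6\}$ hold together with probability at least $0.99$.

Condition on the first $i-1$ steps, and suppose that $E_{i-1}$ holds. By \eqref{eq:a}, the squared $L^2$ norms of the coordinates of $a_{i-1}$ sum to at most $1$. Applying Lemma~\ref{lem:triple}(a) and (b) to each coordinate, with $v=2m_{i-1}$, gives $\E|e_i'|^2\lesssim1/q_i$. Next, with $D$ formed from $f_{i-1}$ and $\Pi_i$,
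\[
\lambda(h_i-\Pi_ih_{i-1})=\nabla D(m_i)+\Pi_i\{\nabla f_{i-1}(\Pi_i^\top\Pi_im_{i-1})-\nabla f_{i-1}(m_{i-1})\}.
\]
This has mean square $\lesssim1/q_i$, by part (a) for $f_{i-1}$ and part (b) for the coordinates of $\nabla f_{i-1}(\cdot/2)$. Together with part (c), this gives $\E|e_i|^2\lesssim1/q_i$.

The later aliasings preserve mean squares, by \eqref{eq:sketch}. So the total error, multiplied by the indicator of $\bigcap_iE_i$, has expectation $\lesssim\sum_iq_i^{-1/2}\lesssim q^{-1/2}$. Markov's inequality completes the proof.
\end{proof}

\section{Clipped weighting estimator}

The weights $L_m$ are heavy-tailed, and we need to control weighted averages over many $m$ at once. We do so by clipping the increments of the weights along a chain. Combining robust estimates of increments in this way follows Bartl and Mendelson \cite{BM25}.

Let $(z_i,\zeta_i)$, $i\le n$, be i.i.d.\ copies of $(z,\zeta)$, where $\zeta\in\R^d$ is sub-Gaussian conditionally on $z$. Let $\cU$ be a finite subset of a Euclidean space, and let $\varphi_u$, $u\in\cU$, be known functions of $z$ with
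\[
\|\varphi_u\|_4\le M,\qquad\|\varphi_u-\varphi_{u'}\|_4\le M|u-u'|.
\]
We want to estimate $g(u)=\E[\zeta\varphi_u(z)]$. Take the maps $\pi_s$ from (W2). Put $\Delta_{0,u}=\varphi_{\pi_0u}$ and $\delta_{0,u}=M$, and for $s\ge1$ put
\[
\Delta_{s,u}=\varphi_{\pi_su}-\varphi_{\pi_{s-1}u},\qquad\delta_{s,u}=M|\pi_su-\pi_{s-1}u|.
\]
Terms with $\delta_{s,u}=0$ vanish and are omitted. Let $\bar\Delta_{s,u}$ be $\Delta_{s,u}$ clipped to $[-\tau_{s,u},\tau_{s,u}]$, where $\tau_{s,u}=\delta_{s,u}\sqrt{n/2^s}$. The \textit{clipped weighting estimator} is
\[
\hat g(u)=\frac1n\sum_{i=1}^n\zeta_i\,\bar\varphi_u(z_i),\qquad\bar\varphi_u=\sum_s\bar\Delta_{s,u}.
\]

\begin{lemma}\label{lem:clip}
Put $\omega=M(1+w(\cU))$. For every fixed bounded $\cA\subset\R^d$,
\[
\E\sup_{u\in\cU,\,v\in\cA}|v\cdot(\hat g(u)-g(u))|\le\frac{C\omega\,w(\cA)}{\sqrt n}.
\]
Moreover, $\E\,w(\hat g(\cU))\le C\omega(1+\sqrt{d/n})$.
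\end{lemma}

\begin{proof}
By (W2), $\sum_s2^{s/2}\delta_{s,u}\le C\omega$ for every $u$. Since $|\Delta-\bar\Delta|\le\Delta^2/\tau$ and $\|\Delta\|_4\le\delta$,
\[
\|\varphi_u-\bar\varphi_u\|_2\le\sum_s\delta_{s,u}^2/\tau_{s,u}\le C\omega/\sqrt n .
\]
So the bias in direction $v$ is at most $C|v|\omega/\sqrt n$.

Let $\cW\subset\R^n$ consist of the vectors $n^{-1/2}(\bar\varphi_u(z_i))_{i\le n}$. We show that $\E\,w(\cW)\le C\omega$. The variable $S_{s,u}=\sum_i\bar\Delta_{s,u}(z_i)^2/\tau_{s,u}^2$ is a sum of independent terms in $[0,1]$ and has mean at most $2^s$. Hence $\E\exp(S_{s,u})\le\exp(2^{s+1})$. At level $s$ there are at most $\exp(2^{s+1})$ distinct such variables. Therefore $\Lambda^2=\sup_{s,u}2^{-s}S_{s,u}$ satisfies
\[
\PP(\Lambda^2>y)\le\sum_{s\ge0}e^{-(y-4)2^s},
\]
and $\E\Lambda\le C$. The vector $n^{-1/2}(\bar\Delta_{s,u}(z_i))_i$ has norm at most $\Lambda\delta_{s,u}$. A Gaussian union bound over these vectors gives
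\[
w(\cW)\le C\Lambda\sup_u\sum_s2^{s/2}\delta_{s,u}\le C\Lambda\omega .
\]

Let $X$ have columns $\epsilon_i\zeta_i$, where the $\epsilon_i$ are independent random signs. Symmetrize, and apply (W3) conditionally on the $z_i$. This gives
\[
\E\sup_{u,v}|v\cdot(\hat g(u)-\E\hat g(u))|\le\frac2{\sqrt n}\,\E\sup_{v\in\cA,\,y\in\cW}|v^\top Xy|\le\frac{Cw(\cA)\,\E\,w(\cW)}{\sqrt n},
\]
which proves the first claim. For the second, $\hat g(\cU)$ is the image of $\cW$ under a linear map of norm $\|X\|_{\mathrm{op}}/\sqrt n$. By (W3) for two unit balls, this norm has conditional mean at most $C(1+\sqrt{d/n})$.
\end{proof}

\section{Inference on $Q(\theta^*)$}

Theorem~\ref{thm:alias} replaces the $K$ factors by $p$ groups. For a root-$n$ rate, $p$ must be proportional to $n$, which is still too large to estimate the optimizer consistently. We get around this as follows.
\begin{itemize}
\item \textbf{Locate.} By Lemma~\ref{lem:basic}(c), an error of $n^{-1/4}$ in $h^*$ is affordable. A second aliasing, into $\sqrt n$ groups, has this accuracy and can be learned to this accuracy. It yields a set of candidates of bounded Gaussian width.
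\item \textbf{Lift.} One gradient evaluation carries each candidate back to $\R^p$. The estimation error does not vanish in norm, but it is of order $n^{-1/2}$ in the directions that affect the outcome.
\item \textbf{Correct.} The norm of this error enters only through the term $|h|^2/2$ of $J$. As usual for quadratic functionals \cite{BR88}, an independent replicate removes it.
\end{itemize}

\subsection{The design}

We describe an experiment with $4n$ units. Let $p=\lceil e^{-C_1/\lambda}n\rceil$ and $q=\lceil\sqrt n\rceil$, where the absolute constant $C_1$ is fixed in the proof. Draw independent random aliasings $\Pi$, from $K$ factors to $p$ groups, and $\Sigma$, from $p$ to $q$. Given these, each unit independently draws $z$ uniformly from $\{-1,1\}^q$, forms $x\in\{-1,1\}^p$, and receives $T=\Pi^\top x$. There are four blocks of $n$ units.
\begin{itemize}
\item \textit{Block 1:} $x=\Sigma^\top z$.
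\item \textit{Blocks 2 and 3:} $x$ is $\Sigma^\top z$ with its coordinates flipped independently with probability $1/4$.
\item \textit{Block 4:} $x$ is uniform.
\end{itemize}
The random signs in $\Pi$ make each $T_i$ uniform on $\cT$, so this is a uniform design. From now on $f=c^\Pi$, and $F$, $a$, $m^*$ and $h^*$ refer to $f$.

\subsection{The estimator}

Every use of the clipped weighting estimator below has $M\lesssim1$, by Lemma~\ref{lem:basic}(a).

\textit{Step 1.} Apply it to block 1 with $\zeta=Y$ and $\varphi_{(m,v)}=\partial_vL_m$. Here $(m,v)$ runs over a finite $n^{-1/2}$-net of $B\times B_1\subset\R^{2q}$. This estimates the numbers $v\cdot\nabla f^\Sigma(m)$. Let $\hat f$ be a surface on $q$ factors that minimizes the largest difference between $v\cdot\nabla\hat f(m)$ and these estimates. Let $\cU$ be a finite $n^{-1/2}$-net of
\[
\{0\}\cup\Big(B\cap\big\{2\tanh\big(\lambda^{-1}\nabla\hat f(m)\big):m\in B\big\}\Big).
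\]

\textit{Step 2.} Apply it to blocks 2 and 3 separately, with $\zeta=\frac43Y(x-\frac12\Sigma^\top z)$ and $\varphi_u=L_u$ for $u\in\cU$. Divide the results by $\lambda$ and call them $\hat h_u$ and $\hat h_u'$. The vector $\zeta$ is conditionally sub-Gaussian, by Hoeffding's inequality and $|Y|\le1$. By \eqref{eq:a}, both estimators have the target
\[
h_u=\lambda^{-1}\E_z[a(\Sigma^\top z)L_u(z)]=\lambda^{-1}a^\Sigma(u).
\]

\textit{Step 3.} Put $\hat m_u=\tanh\hat h_u$ and $\cU'=\{u\in\cU:|\hat m_u|\le R-1\}$. Apply the clipped estimator to block 4, with $x$ in place of $z$, $\zeta=Y$, and $\varphi_m=L_m$ for $m\in\{\hat m_u:u\in\cU'\}$. This gives estimates $\tilde f(\hat m_u)$ of $f(\hat m_u)$. Finally, set
\begin{equation}\label{eq:est}
\hat V=\max_{u\in\cU'}\hat F_u,\qquad\hat F_u=\tilde f(\hat m_u)-\lambda\Big\{\tfrac12\,\hat h_u\cdot\hat h_u'+\sum_kr(\hat h_{u,k})\Big\}.
\end{equation}
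We clip $\hat V$ to $[0,1]$, and set it to $0$ if $\cU'$ is empty.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $K,n\ge1$, $\lambda\in(0,1]$ and $\alpha\in(0,1)$, there are a uniform design on $n$ units and an estimator $\hat V$ such that, for every law of the potential outcomes,
\[
\PP\left(|\hat V-V(c)|>e^{C/\lambda}\sqrt{\frac{\log(2/\alpha)}n}\,\right)\le\alpha .
\]
There are also a uniform design and an estimator with $\E(\hat V-V(c))^2\le e^{C/\lambda}/n$ for every such law.
\end{theorem}

\begin{proof}
We first show that \eqref{eq:est} satisfies
\begin{equation}\label{eq:goal}
|\hat V-V(c)|\lesssim n^{-1/2}\quad\text{with probability at least }3/4.
\end{equation}
We may assume $n\ge e^{C_2/\lambda}$, with $C_2$ large and chosen after $C_1$, since otherwise \eqref{eq:goal} is trivial. Eight times below, Markov's inequality turns a bound in expectation into a bound that fails with probability at most $0.01$. With Lemma~\ref{lem:follow}, the total failure probability is at most $0.1$. We condition on $\Pi$ until the estimator has been compared with $V(f)$.

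\medskip\noindent\textit{The candidates contain a near-optimum.}
By \eqref{eq:weak} and (W1), $w(\cU)\lesssim1$ always. Since $|a|\le1$ on the cube, the map $u\mapsto a^\Sigma(u)$ is bounded and Lipschitz on $B$ with constants $\lesssim1$. So $\cH_0=\{h_u:u\in\cU\}$ also has $w(\cH_0)\lesssim1$.

Since $w(B\times B_1)\lesssim\sqrt q$, Lemma~\ref{lem:clip} bounds the errors in Step 1 by $\lesssim\sqrt{q/n}$. The surface $f^\Sigma$ competes in the definition of $\hat f$, and both gradients are Lipschitz on $B$. Hence
\[
\sup_B|\nabla\hat f-\nabla f^\Sigma|\lesssim n^{-1/4}.
\]
Take $m=\Sigma m^*$ in the definition of $\cU$. The first error bound in Lemma~\ref{lem:follow} gives a $u^*\in\cU$ with $|u^*-2\Sigma m^*|\lesssim n^{-1/4}$. The second then gives $|h_{u^*}-h^*|\lesssim n^{-1/4}$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:near}
V(f)-F(h_{u^*})\lesssim n^{-1/2}.
\end{equation}

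\medskip\noindent\textit{Bounds on the noise.}
Put $\xi_u=\hat h_u-h_u$ and $\xi_u'=\hat h'_u-h_u$. Condition on $\Sigma$ and block 1. The set
\[
\cA_0=\cH_0\cup r'(\cH_0)\cup\{\nabla f(m)\odot\sech^2h:\ m\in B,\ h\in\cH_0\}
\]
is then fixed, and $w(\cA_0)\lesssim1$ by \eqref{eq:weak} and (W1). Apply Lemma~\ref{lem:clip} to block 2. The choice $\cA=B_1$ gives $\sup_u|\xi_u|\lesssim\sqrt{p/n}$, with a constant that does not involve $C_1$. We fix $C_1$ so that this bound is at most $1$. Next take $\cA$ to be the unit ball of $\ell_{4/3}$, for which $w(\cA)\le(3p)^{1/4}$, and then take $\cA=\cA_0$. Together with the last claim of the lemma, we obtain
\begin{equation}\label{eq:noise}
\sup_u|\xi_u|\le1,\quad\sup_u|\xi_u|_4^2\lesssim n^{-1/2},\quad\sup_{u,\,v\in\cA_0}|v\cdot\xi_u|\lesssim n^{-1/2},\quad w(\{\hat h_u\}_{u\in\cU})\lesssim1.
\end{equation}
Now condition on block 2 as well. Apply the lemma to block 3 with $\cA=\{\hat h_u\}_{u\in\cU}$. Apply it also to block 4, whose index set has width $\lesssim1$. This gives
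\begin{equation}\label{eq:noise2}
\sup_{u\in\cU}|\hat h_u\cdot\xi_u'|\lesssim n^{-1/2},\qquad\sup_{u\in\cU'}|\tilde f(\hat m_u)-f(\hat m_u)|\lesssim n^{-1/2}.
\end{equation}

\medskip\noindent\textit{Every candidate is evaluated accurately.}
Fix $u\in\cU'$ and drop the subscript. Both $\hat m$ and $\tanh h$ lie in $B$, because $|\xi|\le1$. Taylor's theorem gives $\hat m-\tanh h=\sech^2h\odot\xi+\rho$ with $|\rho|\le|\xi|_4^2$. So, for some $\bar m\in B$,
\[
f(\hat m)-f(\tanh h)=\big(\nabla f(\bar m)\odot\sech^2h\big)\cdot\xi+\nabla f(\bar m)\cdot\rho .
\]
For the two parts of the penalty we have
\[
\hat h\cdot\hat h'-|h|^2=h\cdot\xi+\hat h\cdot\xi',\qquad
\Big|\sum_k\{r(\hat h_k)-r(h_k)\}-r'(h)\cdot\xi\Big|\le2(|h|+|\xi|)\,|\xi|_4^2 .
\]
By \eqref{eq:noise} and \eqref{eq:noise2}, all these errors are $\lesssim n^{-1/2}$. Therefore
\[
\sup_{u\in\cU'}|\hat F_u-F(h_u)|\lesssim n^{-1/2}.
\]
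We have $F(h_u)\le V(f)$ for every $u$. Also $u^*\in\cU'$, because $|\hat m_{u^*}|\le|m^*|+2\le R-1$. With \eqref{eq:near}, this gives $|\hat V-V(f)|\lesssim n^{-1/2}$. Theorem~\ref{thm:alias} gives $|V(f)-V(c)|\lesssim p^{-1/2}\lesssim n^{-1/2}$, and \eqref{eq:goal} follows.

\medskip\noindent\textit{Confidence level.}
Divide the $n$ units among $k=\lceil8\log(2/\alpha)\rceil$ independent copies of the experiment, each with its own $\Pi$ and $\Sigma$, and report the median estimate. Leftover units get uniform treatments and are ignored. By Hoeffding's inequality, half or more of the copies fail with probability at most $e^{-k/8}\le\alpha$. This proves the first claim when $n\ge4k$. For $n<4k$ it is trivial.

\medskip\noindent\textit{Mean squared error.}
For $j\ge1$, apply the first claim to disjoint sets of $\lfloor n2^{-j}\rfloor$ units, with $\alpha=e^{-2^j}$. This gives confidence intervals $\mathcal I_j$ of length $\lesssim2^jn^{-1/2}$, where we take $\mathcal I_j=[0,1]$ if the set of units is empty. Report a point of $\bigcap_{i\ge j_0}\mathcal I_i$, for the least $j_0$ that makes this intersection nonempty. With probability at least $1-2e^{-2^j}$, every $\mathcal I_i$ with $i\ge j$ contains $V(c)$. In that case $j_0\le j$, and the error is at most the length of $\mathcal I_j$. Summing over $j$ proves the second claim.
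\end{proof}

\section{What remains of the curse of dimensionality}

In this section the outcomes are Bernoulli. We use Le Cam's bound in the following form. Suppose two mixtures of data laws are within total variation $1/2$, and every value of the target under one exceeds every value under the other by at least $2\varepsilon$. Then every estimator errs by at least $\varepsilon$, with probability at least $1/4$, under one of the laws.

\subsection{Dependence on the penalty}

\begin{theorem}\label{thm:lower}
Let $K\ge1/\lambda$. For every design, adaptive or not, and every estimator $\hat V$, there is a surface $c$ with
\[
\PP\Big(|\hat V-V(c)|\ge\kappa\min\{1,e^{\kappa/\lambda}n^{-1/2}\}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor1/(40\lambda)\rfloor$ and $c^0_t=\frac12+\frac14t_1\cdots t_k$, where an empty product is $1$. Fixing the first $k$ factors at $+1$ shows that $V(c^0)\ge\frac34-\frac1{40}$. So any maximizer has $m_1\cdots m_k\ge0.9$.

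Call $s\in\{-1,1\}^k$ even if $s_1\cdots s_k=1$. By symmetry, each even $s$ is the sign pattern of a maximizer. That maximizer gives the event $(t_1,\dots,t_k)=s$ probability $\prod_{i\le k}(1+|m_i|)/2\ge0.9$. For $\varepsilon\le1/8$, the surface
\[
c^s_t=c^0_t+\varepsilon1\{(t_1,\dots,t_k)=s\}
\]
therefore has $V(c^s)\ge V(c^0)+0.9\varepsilon$.

Under $c^0$, some even $s$ is assigned to at most $2^{1-k}n$ units in expectation. By the chain rule, the Kullback--Leibler divergence between the data laws under $c^0$ and this $c^s$ is at most $10\varepsilon^22^{1-k}n$. Take $\varepsilon=\frac18\min\{1,\sqrt{2^k/n}\}$. Pinsker's inequality bounds the total variation by $1/2$, and Le Cam's bound applies.
\end{proof}

\subsection{Independent assignment and sample splitting}

\begin{theorem}\label{thm:curse}
\begin{itemize}
\item[(a)] Let $T_1,\dots,T_n$ be independent and uniform. Suppose that $K\ge Cn^2$, or that $\lambda\le1/10$ and $K\ge Cn$. Then every estimator has $\PP(|\hat V-V(c)|\ge0.01)\ge1/4$ for some $c$.
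\item[(b)] Let $K\ge Cn/\lambda$. For every design, adaptive or not, and every estimator $\hat\theta$, some $c$ has $\E[Q(\theta^*)-Q(\hat\theta)]\ge0.01$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\sigma,t\in\{-1,1\}^k$, put $s_\sigma(t)=\sin(\sigma\cdot t/\sqrt k)$. At $m=\eta\sigma/\sqrt k$, the central limit theorem gives $s_\sigma(m)\to e^{-1/2}\sin\eta$ as $k\to\infty$, while $I(m)\to\eta^2/2$. We use two families of surfaces $c=(1+\psi)/2$, with uniformly random signs.

In the first family, $k=K$ and $\psi=s_\sigma$. Taking $\eta=0.3$ shows that $V(c)\ge0.52$ for large $K$. In the second, $k=\lfloor K/2\rfloor$ and $\psi$ is the product of two independent functions $s_\sigma$ on disjoint sets of factors. Taking $\eta=1$ in both shows that $V(c)\ge0.52$ for large $K$ and $\lambda\le1/10$.

(a) The constant surface $1/2$ has value $1/2$. Relative to it, one unit has likelihood ratio $1+(2Y-1)\psi(T)$. So the mixture over $\psi$ satisfies
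\[
1+\chi^2=\E\big(1+\langle\psi,\psi'\rangle\big)^n,
\]
where $\psi'$ is an independent copy of $\psi$. If $\sigma$ and $\sigma'$ differ in $j$ places and $k$ is large, then
\[
|\langle s_\sigma,s_{\sigma'}\rangle|=\tfrac12\big|\cos^j(2/\sqrt k)-\cos^{k-j}(2/\sqrt k)\big|\le2|\sigma\cdot\sigma'|/k .
\]
Let $S,S'$ be independent copies of the sub-Gaussian variable $\sigma\cdot\sigma'/\sqrt k$. Then $1+\chi^2$ is at most $\E e^{2n|S|/\sqrt k}$ for the first family, and at most $\E e^{4n|SS'|/k}$ for the second. Under the respective hypothesis, each bound is at most $2$. The total variation is then at most $1/2$, and Le Cam's bound applies.

(b) Use the first family, and write $c_\sigma$ for its surfaces. Fix $m\in[-1,1]^K$. As a function of $\sigma$, the value $c_\sigma(m)$ has mean $1/2$, and flipping $\sigma_j$ changes it by at most $|m_j|/\sqrt K$. With $\beta=4\lambda K$, the bounded differences inequality gives
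\[
\E_\sigma\exp\big\{\beta\big(c_\sigma(m)-\tfrac12-\lambda I(m)\big)\big\}\le\exp\Big\{\frac{\beta^2|m|^2}{8K}-\frac{\beta\lambda|m|^2}2\Big\}=1 .
\]
Given the external randomness, $\hat m=2\hat\theta-1$ is a function of $n$ binary outcomes. It therefore lies in a set of at most $2^n$ points that does not depend on $\sigma$. Summing the last display over this set and using Jensen's inequality, we get
\[
\E[c_\sigma(\hat m)-\lambda I(\hat m)]\le\frac12+\frac{n\log2}{4\lambda K}\le0.51 .
\]
Since $V(c_\sigma)\ge0.52$ for every $\sigma$, the claim follows.
\end{proof}

We close with some remarks. The split-sample estimator of \cite[Section 2.1]{Cha26} learns $\hat\theta$ on one part of the data and estimates $Q(\hat\theta)$ on the other. By Theorem~\ref{thm:curse}(b), it is not uniformly consistent once $K\ge Cn/\lambda$, even if its second step is exact. The estimator \eqref{eq:est} avoids this obstacle because it never names a value of $\theta$ for the original $K$ factors.

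Theorems~\ref{thm:main} and~\ref{thm:lower} also show how small a penalty an experiment can afford. The optimal value can be estimated consistently for all $K$ when $\lambda\ge C/\log n$, and it cannot when $\lambda\le\kappa/\log n$. We have not determined the exact constant in this threshold. Our results concern the number of units, and we make no claim that the estimator can be computed efficiently.

\end{document}
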